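# The Price of Exploration in Continuous-Time Linear Systems with Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning to control an unknown linear system driven by Brownian motion costs regret of order $\sqrt T$. We show that this rate depends on the noise being exactly white. For a broad class of Gaussian noises of known spectrum, we determine the order of the local minimax regret at *every* stabilizable system, with no logarithmic gaps. When there are no more inputs than states, Brownian motion is the *only* noise in the class that forces continued exploration on a set of systems of positive measure. Under every other noise, almost every system has regret $\Theta(\log T)$, although all its drift parameters are unknown. For fractional noise of Hurst index $H\ne1/2$ the regret is always $\Theta(\log T)$, except when $H<1/2$ and the actuators are redundant, where it is $\Theta(T^H)$. One online policy attains all of these rates.

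**Index Terms:** Adaptive Control; Minimax Regret; Fractional Brownian Motion; Exploration vs Exploitation; Closed-Loop Identification.

## I. Introduction

Linear stochastic differential equations with quadratic costs are the basic test case for learning to control in continuous time. The drift matrices are unknown, a single trajectory is observed, and a policy is judged by its regret against the controller that knows them. The accepted picture is that optimal actions carry too little information, so that a learner has to keep paying for exploration.

In discrete time this picture is well developed. The optimal regret is of order $\sqrt T$ [2]–[5]. Logarithmic or polylogarithmic rates are known when part of the dynamics is given [4], when the comparator is assumed to excite the system [6], or when the optimal controller is identifiable from its own data [7], [8]. The most complete result we know is that of Liu [9], who classifies compact affine families of finite-dimensional, partially observed systems and finds that all polynomial exponents are rational.

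In continuous time, Faradonbeh and Faradonbeh [1] obtain regret $O(\sqrt T\log T)$ from a coarse initial model. They also argue that estimation at rate $T^{-1/2}$ is incompatible with small regret. Later work treats Thompson sampling [10] and removes the initial stabilizer [11]. All of it assumes Brownian noise. For fractional and other noises, the optimal control of a *known* system is available [12], [13], and asymptotic optimality of an adaptive scheme has been shown in a scalar case [14]. We know of no long-horizon regret rate for these noises.

White noise is an idealization, so it matters whether the price of exploration belongs to the control problem or to the idealization. We answer this question for all spectra that are comparable to power laws at low and high frequencies, within the ranges of Assumption 1. The regret is $\Theta(\log T)$ if the optimal trajectory excites the system and $\Theta(T^\kappa)$ otherwise, for an explicit $\kappa\in(0,1/2]$ (Theorem 5). We also determine when each case occurs (Theorem 2). For fractional noise, with input matrix $B$, the outcome is as follows.

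| | $0<H<1/2$ | $H=1/2$ | $1/2<H<1$ |
|---|---|---|---|
| $B$ injective | $\log T$ | $\sqrt T$ | $\log T$ |
| $B$ not injective | $T^H$ | $\sqrt T$ | $\log T$ |

Thus the Brownian case is strictly the hardest, at every system, and both rougher and smoother noises make learning cheaper. In the logarithmic cases the drift is simultaneously estimated at rate $T^{-1/2}$. Unlike in [4], [6]–[8], no structure in the drift and no excitation condition is assumed in this table. Unlike in [9], every exponent in $(0,1/2]$ occurs.

It is classical that a sufficiently complex controller can make closed-loop data informative [15]. The first difficulty is to prove that the *optimal* controller is such a controller. The second is to show that, when it is not, every invisible parameter change alters the optimal action. The third is that the optimal policy predicts the noise through a filter that can have unbounded gain, so model errors need not stay small. We resolve these through the Hamiltonian system, a Hardy-space argument, and a predictor fed by least-squares innovations. We borrow whitening from [16], the least-squares energy identity from [17], and two-point testing from [4]. Averaging such tests along a segment also appears in [9].

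Section II states the problem, and Section III studies excitation under the optimal policy. Section IV gives lower bounds, and Section V gives the policy and its guarantees. Section VI contains examples and Section VII concludes. All proofs are in the appendices.

We write $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, $\|y\|_J$ for the norm in $L^2(J)$, and $\|y\|_t=\|y\|_{[0,t]}$. Also, $a^\pm=\max(\pm a,0)$, and $\lesssim,\asymp$ denote bounds up to positive constants. Let $h$ be holomorphic on $\Re s>0$ and polynomially bounded on each half-plane $\Re s\ge\sigma>0$. Then $h(\partial)$ is the causal convolution with transfer function $h$ and impulse response $\check h$. It acts on distributions that vanish at negative times. The Hardy space $\mathbb H^2$ consists of those $h$ with $\check h\in L^2$. Exponential weighting and Plancherel's theorem give

$$\|h(\partial)y\|_t\le e\sup_{\Re s\ge1/t}|h(s)|\;\|y\|_t. \tag{1}$$

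## II. Problem Statement

The state $X_t\in\mathbb R^d$ and the action $U_t\in\mathbb R^m$ satisfy

$$dX_t=(AX_t+BU_t)\,dt+C\,dZ_t,\qquad X_0=0. \tag{2}$$

The parameter $\theta=[A,B]$ is unknown, and $C\in\mathbb R^{d\times d}$ is invertible. Our policy does not use $C$, while the lower bounds allow it to be known. Write $Y=(X,U)$ as a column. The coordinates of $Z$ are independent and share a known spectrum $f$.

**Assumption 1 (Noise spectrum).** The function $f$ is even and measurable, and for some $|a|<1/2$ and $-1\le b<1/2$,
$$f(\omega)\asymp|\omega|^{2a}(1+\omega^2)^{b-a}.$$

Let $\phi$ be the outer spectral factor of $f$. That is, $\phi$ is holomorphic on $\Re s>0$, positive on the real axis, and $\log|\phi|$ is the Poisson integral of $\frac12\log f$. Hence

$$|\phi(s)|\asymp|s|^a|1+s|^{b-a},\qquad\Re s>0. \tag{3}$$

The noise is $Z=\phi(\partial)W$, for a standard Brownian motion $W$ in $\mathbb R^d$. So $\dot Z$ is white noise passed through a filter that starts at rest, and constant $f$ gives the Brownian model of [1]. The exponent that will govern exploration is
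$$\kappa=\tfrac12-a^+.$$

The cost rate is $c_t=X_t^\top QX_t+U_t^\top RU_t$, with known $Q,R\succ0$. A policy chooses $U_t$ as a measurable non-anticipative function of the observed states, the past actions and an independent random seed. We require the closed loop to have a strong solution with locally square-integrable $U$, pathwise unique up to any stopping time.

**Assumption 2 (Coarse model).** The parameter lies in a known ball $\mathcal S=\{\theta:|\theta-\theta_0|\le\rho\}$ around a stabilizable $\theta_0$.

This ball plays the role of the stabilization oracle in [1]. Its radius is small and does not depend on $T$.

For stabilizable $\theta$, let $P\succ0$ solve $A^\top P+PA-PBR^{-1}B^\top P+Q=0$. Put $L=-R^{-1}B^\top P$ and $D=A+BL$. The matrix $D$ is stable, and $P$ is real-analytic in $\theta$ by the implicit function theorem. Fix a circle $\mathcal C$ in the open left half-plane, centered on the real axis, that surrounds the spectrum of $D$ for all $\theta$ near $\theta_0$. For $\Re\zeta<0$, define

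$$\psi_\zeta(s)=\frac{\phi(-\zeta)-\phi(s)}{s+\zeta},\qquad \xi^\zeta=\psi_\zeta(\partial)C\dot W.$$

Informally, $\xi_t^\zeta$ is the prediction at time $t$ of $\int_t^\infty e^{\zeta(u-t)}C\,dZ_u$. We regard $\psi(s)$ and $\xi_t$ as square-integrable functions of $\zeta\in\mathcal C$. The benchmark is

$$\pi^\star:\quad U_t=LX_t+M\xi_t,\qquad M\xi_t=-R^{-1}B^\top v_t,\quad v_t=\frac1{2\pi i}\oint_{\mathcal C}(\zeta-D^\top)^{-1}P\xi_t^\zeta\,d\zeta. \tag{4}$$

This feedback-plus-prediction form is known from [12], [13]. The contour integral is convenient because all dependence on $\theta$ sits in the gains $L,M$, which are analytic.

Let $Y^\star$ and $c^\star$ be the trajectory and cost of $\pi^\star$ under the same noise. The regret and the minimax regret are
$$\mathcal R_\pi(T,\theta)=\mathbb E\int_0^T(c_t-c_t^\star)\,dt,\qquad \mathcal R(T)=\inf_\pi\sup_{\theta\in\mathcal S}\mathcal R_\pi(T,\theta).$$

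**Theorem 1 (Optimal policy).** *Let $\eta=U-LX-M\xi$. There is a constant $c_0$ such that, uniformly over policies, horizons and $\theta\in\mathcal S$,*
$$\mathcal R_\pi(T,\theta)+c_0\asymp1+\mathbb E\|Y-Y^\star\|_T^2,\qquad\|Y-Y^\star\|_T\asymp\|\eta\|_T.$$

In particular, no policy improves on $\pi^\star$ by more than $c_0$ at any horizon.

## III. Excitation Analysis of the Optimal Policy

If $b<0$, the noise has little power at high frequencies, and a bounded input on $[0,1]$ reveals $B$ exactly (Lemma 4). Only $A$ then remains to be learned. Accordingly, set $\Pi=I_{d+m}$ if $b\ge0$ and $\Pi=[I_d,0]$ if $b<0$. The relevant regressor is $\Pi Y$.

**Definition 1 (Self-excitation).** A stabilizable $\theta$ is *self-exciting* if there is no real $z\neq0$ with $z^\top\Pi Y^\star\equiv0$ almost surely.

**Theorem 2 (Self-exciting systems).** *The self-exciting systems form an open set. Moreover:*

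1. *If $f$ is constant, no system is self-exciting. If $b\ge0$, no system with non-injective $B$ is self-exciting.*
2. *If $f$ is not a rational function, then $\theta$ is self-exciting whenever $b<0$ or $B$ is injective.*
3. *If $f$ is rational and non-constant, the conclusion of part 2 holds outside a set of Lebesgue measure zero.*

Under white noise there is nothing to predict, so $U^\star=LX^\star$ and the data cannot separate $A$ from $B$. Under colored noise, optimality itself requires the additional input $M\xi$. Theorem 2 says that this input supplies every missing direction, apart from actuator combinations that the optimal policy never uses and a null set of coincidences.

## IV. Tight Regret Lower Bounds

**Theorem 3 (Lower bounds).** *For every sufficiently small $\rho>0$ there is $c>0$ such that $\mathcal R(T)\ge c\log T$ for all large $T$. If $\theta_0$ is not self-exciting, then $\mathcal R(T)\ge cT^\kappa$ for all large $T$.*

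The exponent has a simple interpretation. A probe of energy $E$ at frequency $\omega$ leaves a squared estimation error of about $f(\omega)/E$. The total cost $E+Tf(\omega)/E$ is at least of order $\sqrt{Tf(\omega)}$, and frequencies below $1/T$ cannot be resolved. For $b\ge0$, the best available frequency therefore gives $\sqrt{T^{1-2a^+}}=T^\kappa$.

In [5], [7], a polynomial lower bound requires an invisible parameter direction that also changes the optimal controller. The proof of Theorem 3 shows that here *every* invisible direction does so. This is why self-excitation alone decides the rate.

## V. Predict-and-Probe Policy

### A. Design of the algorithm and intuitions

Let $t_n=2^n$ and $I_n=[t_n,t_{n+1})$. During epoch $I_n$, the policy uses a model $\hat\theta_t=\theta_n\in\mathcal S$ with gains $L_n,M_n$. We set $\hat\theta_t=\theta_0$ for $t<1$.

**Initial input.** On $[0,1)$, the $j$th coordinate of the action is

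$$U_t^{(j)}=\sum_{k\ge1}k^{-2}\sin(\nu_{jk}t),\qquad\nu_{jk}=2\pi\,2^{km+j}. \tag{5}$$

If $b<0$, this determines $B$, and later models are chosen from the slice of $\mathcal S$ that has this $B$.

**Estimation.** Put $\vartheta=\theta\Pi^\top$, and whiten the data:
$$\tilde Y=\phi^{-1}(\partial)\Pi Y,\qquad O=\phi^{-1}(\partial)\Big(X-\mathbf 1_{\{b<0\}}B\int_0^\cdot U_u\,du\Big),$$
where $\phi^{-1}=1/\phi$. By (2), $dO=\vartheta\tilde Y\,dt+C\,dW$, and $\tilde Y$ is locally square-integrable by Lemma 1. The least-squares estimate is

$$\bar\vartheta_t=\Big(\theta_0\Pi^\top+\int_0^tdO\,\tilde Y^\top\Big)V_t^{-1},\qquad V_t=I+\int_0^t\tilde Y\tilde Y^\top du.$$

**Prediction.** The policy replaces $\xi$ on $I_n$ by

$$\hat\xi_t=\begin{cases}\displaystyle\int_0^{t-\tau_n}\check\psi(t-u)\,\big(dO_u-\bar\vartheta_u\tilde Y_u\,du\big),&a\ge0,\\[2mm] \big[(\psi/\phi)(\partial)(\dot X-\hat\theta Y)\big]_t,&a<0.\end{cases} \tag{6}$$

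Here $\tau_n\in(0,1]$ satisfies $\|\check\psi\|_{\tau_n}^2\le4^{-n}$, and the lag only serves to make the closed loop explicit. The two cases are chosen so that model errors always pass through a bounded filter.

**Probing.** An epoch is *active* if $\lambda_{\min}(V_{t_n})<t_n/(n+1)$, and *passive* otherwise. An active epoch begins with $m$ consecutive windows $J_j=[u_j,u_j+\ell)$, on which the following actions are taken. Here $\mathbf e_j$ is the $j$th coordinate vector.

| Case | $\omega$ | $\ell$ | $\sigma^2$ | Action on $J_j$ |
|---|---|---|---|---|
| $a\ge0$ | $0$ | $t_n/m$ | $t_n^{\kappa-1}$ | $L_nX+M_n\hat\xi+\sigma\mathbf e_j$ |
| $a<0$ | $1$ | $t_n^{1/2}/m$ | $1$ | $L_nX+2\cos(t)\,\mathbf e_j$ |

In both cases $\sigma^2\ell=t_n^\kappa/m$. Define
$$g_j(t)=\frac{\pi}{2\sigma\ell}\sin\!\Big(\frac{\pi(t-u_j)}\ell\Big)e^{-i\omega t}\mathbf 1_{J_j}(t),$$
and let $\mathsf X,\mathsf Y$ be the matrices with columns $\int g_j\,dX$ and $\int g_jY\,dt$. After an active epoch, the model is

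$$\theta_{n+1}\in\arg\min_{\theta'\in\mathcal S}\Big\{t_n^{-1}\big|(\theta'\Pi^\top-\bar\vartheta_{t_{n+1}})V_{t_{n+1}}^{1/2}\big|^2+|\mathsf X-\theta'\mathsf Y|^2\Big\}. \tag{7}$$

> **Algorithm 1: Predict-and-Probe Policy**
>
> Apply (5) on $[0,1)$. If $b<0$, recover $B$ and restrict $\mathcal S$ to its slice.
>
> For $n=0,1,2,\dots$
> 1. If epoch $n$ is active, take the probing actions on $J_1,\dots,J_m$.
> 2. At all other times in $I_n$, take $U_t=L_nX_t+M_n\hat\xi_t$.
> 3. If the epoch was active, update by (7). Otherwise let $\theta_{n+1}$ minimize $|\theta'\Pi^\top-\bar\vartheta_{t_{n+1}}|$ over $\mathcal S$.

### B. Analysis of the algorithm and performance guarantees

**Theorem 4 (Analysis of Algorithm 1).** *There is $\rho_0>0$, depending on $\theta_0,C,f,Q,R$, such that the following hold for $\rho\le\rho_0$ and $T\ge2$. Uniformly over $\theta\in\mathcal S$,*
$$\mathcal R_\pi(T,\theta)=O(T^\kappa),\qquad\mathbb E|\hat\theta_T-\theta|^2=O(T^{\kappa-1}).$$
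*Uniformly over any compact set of self-exciting systems in $\mathcal S$,*
$$\mathcal R_\pi(T,\theta)=O(\log T),\qquad\mathbb E|\hat\theta_T-\theta|^2=O(T^{-1}).$$
*At each self-exciting system, almost surely only finitely many epochs are active.*

The policy needs neither the horizon nor the knowledge of which case applies. Theorems 3 and 4, together with the openness in Theorem 2, give the main result.

**Theorem 5 (Minimax regret).** *Under Assumption 1, for every stabilizable $\theta_0$ and every sufficiently small fixed $\rho>0$, as $T\to\infty$,*
$$\mathcal R(T)\asymp\begin{cases}\log T,&\theta_0\text{ self-exciting},\\ T^{1/2-a^+},&\text{otherwise}.\end{cases}$$
*In particular, constant $f$ gives $\sqrt T$ at every system. If $m\le d$, every non-constant $f$ gives $\log T$ at almost every system.*

## VI. Illustrations of the Regret Rates

**Fractional noise.** The spectrum $f(\omega)=|\omega|^{1-2H}$ gives Lévy's (Riemann–Liouville) fractional Brownian motion
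$$Z_t=\frac1{\Gamma(H+1/2)}\int_0^t(t-u)^{H-1/2}\,dW_u.$$
Here $a=b=1/2-H$, and $f$ is not rational unless $H=1/2$. Theorems 2 and 5 therefore give the table in Section I.

The policy need not be told $H$. Under (5) we have $X_t=CZ_t+O(t)$ as $t\downarrow0$, and $Z_t$ has the law of $t^HZ_1$. By the Borel–Cantelli lemma, $\log|X_t|/\log t\to H$ almost surely along $t=2^{-k}$.

**Turbulence.** The von Kármán spectrum $f(\omega)=(1+\omega^2)^{-5/6}$ gives logarithmic regret at every stabilizable system. The Ornstein–Uhlenbeck spectrum $f(\omega)=(1+\omega^2)^{-1}$ does so at almost every system, for any number of inputs. In the latter case, (4) reads $U=LX-R^{-1}B^\top(I-D^\top)^{-1}PC\dot Z$.

**Nearly white noise.** Let $f(\omega)=1+\epsilon/(1+\omega^2)$ and $m\le d$. At $\epsilon=0$ the rate is $\sqrt T$ everywhere. For each $\epsilon>0$ it is $\log T$ almost everywhere, with constants that depend on $\epsilon$.

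## VII. Concluding Remarks

We determined the order of the minimax regret at every stabilizable system, for every noise satisfying Assumption 1. The $\sqrt T$ law rests on two properties of white noise: it cannot be predicted, and it has no quiet frequencies. Predictability makes the optimal action informative, while quiet frequencies make probing cheap.

The results assume a coarse initial model and a continuous record of the state. They also assume a noise color that is common to all coordinates and known, apart from the Hurst index in the fractional family. Learning an unknown spectrum along with the drift is a natural next problem, as are the effect of sampling and the leading constants near the white spectrum.

## References

[1] M. K. S. Faradonbeh and M. S. S. Faradonbeh, "Reinforcement learning policies in continuous-time linear systems," arXiv:2109.07630, 2021.

[2] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," *COLT*, 2011.

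[3] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[4] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," *ICML*, 2020.

[5] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680, 2022.

[6] S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar, "Logarithmic regret bound in partially observable linear dynamical systems," arXiv:2003.11227, 2020.

[7] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[8] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[9] Z. Liu, "Minimax regret rates for adaptive LQG control on fixed parameter sets," arXiv:2611.01739, 2026.

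[10] M. K. S. Faradonbeh, S. Shirani, and M. Bayati, "Analysis of Thompson sampling for controlling unknown linear diffusion processes," arXiv:2206.09977, 2022.

[11] R. Sadeghi Hafshejani and M. K. S. Faradonbeh, "A comprehensive analysis of learning-based control policies for stochastic continuous-time systems," arXiv:2612.02657, 2026.

[12] M. L. Kleptsyna, A. Le Breton, and M. Viot, "On the infinite time horizon linear-quadratic regulator problem under a fractional Brownian perturbation," *ESAIM Probab. Stat.*, vol. 9, pp. 185–205, 2005.

[13] T. E. Duncan and B. Pasik-Duncan, "Linear-quadratic fractional Gaussian control," *SIAM J. Control Optim.*, vol. 51, pp. 4504–4519, 2013.

[14] T. E. Duncan and B. Pasik-Duncan, "Adaptive control of a scalar linear stochastic system with a fractional Brownian motion," *IFAC World Congress*, 2008.

[15] M. Gevers, A. S. Bazanella, X. Bombois, and L. Mišković, "Identification and the information matrix: How to get just sufficiently rich?" *IEEE Trans. Automat. Control*, vol. 54, 2009.

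[16] M. L. Kleptsyna and A. Le Breton, "Statistical analysis of the fractional Ornstein–Uhlenbeck type process," *Stat. Inference Stoch. Process.*, vol. 5, 2002.

[17] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

# Appendices

The ball $\mathcal S$ lies in a fixed compact ball of stabilizable systems on which $\mathcal C$ surrounds the spectrum of $D$. Unless stated otherwise, constants in $\lesssim$ do not depend on $\rho$, $\theta$, time or the policy.

We write $x_t=O_*(q_t)$ if, for every $p\ge1$, $(\mathbb E|x_t|^p)^{1/p}\le c_pq_t$ uniformly in $t\ge1$ and $\theta$. Events hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(t^{-p})$ for every $p$, uniformly in $\theta$. The constants in these two notions may depend on $\rho$. By Markov's inequality, a quantity that is $O_*(t^{-c})$ with $c>0$ is below any fixed positive threshold w.o.p. The auxiliary lemmas are in Appendix E.

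## Appendix A. Proof of Theorem 1 (Optimal policy)

Let $\Lambda=PX^\star+v$. Denote by $F=(F^X;F^U)$, $F^v$ and $F^\Lambda$ the transfer functions from $\dot W$ to $Y^\star$, $v$ and $\Lambda$. Put
$$N=\phi(-D^\top)PC,$$
which is invertible because $\phi$ has no zeros. Since $\zeta\mapsto\psi_\zeta(s)$ is holomorphic, Cauchy's formula gives $(s+D^\top)F^v=N-\phi PC$. Together with (2), (4) and the Riccati equation, this yields

$$\begin{aligned}(s-A)F^X-BF^U&=\phi C,\\ (s+A^\top)F^\Lambda+QF^X&=N,\\ B^\top F^\Lambda+RF^U&=0.\end{aligned} \tag{8}$$

In particular, $d\Lambda=-(A^\top\Lambda+QX^\star)\,dt+N\,dW$. By Lemma 1(a), $\sup_t\mathbb E|\Lambda_t|^2\lesssim1$.

Write $y=Y-Y^\star=(x,u)$. Then $\dot x=Ax+Bu=Dx+B\eta$ and $\eta=u-Lx$. Hence

$$y=G(\partial)\eta,\qquad G(s)=\begin{bmatrix}(s-D)^{-1}B\\ I+L(s-D)^{-1}B\end{bmatrix}. \tag{9}$$

Since $G$ is bounded, $\|y\|_T\asymp\|\eta\|_T$.

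Let $q=\int_0^T(x^\top Qx+u^\top Ru)\,dt\asymp\|y\|_T^2$. If $\mathbb Eq=\infty$, the regret is infinite. Otherwise, expand the cost and use
$$d(\Lambda^\top x)=-(x^\top QX^\star+u^\top RU^\star)\,dt+x^\top N\,dW$$
to obtain $\mathcal R_\pi(T,\theta)=\mathbb Eq-2\mathbb E\Lambda_T^\top x_T$. Finally, $|x_T|^2=2\int_0^Tx^\top(Ax+Bu)\,dt\lesssim q$. Thus $|\mathcal R_\pi(T,\theta)-\mathbb Eq|\lesssim(\mathbb Eq)^{1/2}$, which proves the claim. ∎

## Appendix B. Proof of Theorem 2 (Self-exciting systems)

Self-excitation means that the rows of $\Pi F$ are linearly independent functions of $s$. Independence is witnessed by the values at finitely many real $s>0$, and these values are analytic in $\theta$. This proves openness.

If $f$ is constant, then $\psi=0$ and $U^\star=LX^\star$. If $Bq=0$, then $q^\top RU^\star=0$ by (8). This proves part 1.

Since $F^U=-R^{-1}B^\top F^\Lambda$, it suffices in parts 2 and 3 to show that the $2d$ rows of $(F^X;F^\Lambda)$ are independent. By (8),
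$$\begin{bmatrix}F^X\\F^\Lambda\end{bmatrix}=(s-\mathcal H)^{-1}\begin{bmatrix}\phi C\\N\end{bmatrix},\qquad\mathcal H=\begin{bmatrix}A&-BR^{-1}B^\top\\-Q&-A^\top\end{bmatrix}.$$
Suppose $z^\top$ annihilates these rows, and write $z^\top(s-\mathcal H)^{-1}=[p_1(s),p_2(s)]$. The rows $p_1,p_2$ are rational, and $\phi\,p_1C+p_2N=0$. If $f$ is not rational, neither is $\phi$, so $p_1C=p_2N=0$. As $C,N$ are invertible, $z=0$. This proves part 2.

For part 3, take $A=-\lambda I$ and $B=0$, with $\lambda>0$. Then
$$F^X=\frac{\phi}{s+\lambda}\,C,\qquad F^\Lambda=PF^X+\psi_{-\lambda}PC.$$
The rows are dependent only if $\psi_{-\lambda}=c\,\phi/(s+\lambda)$ for a constant $c$, that is,
$$\frac{\phi(\lambda)}{\phi(s)}=1+c\,\frac{s-\lambda}{s+\lambda}.$$
For non-constant $\phi$, this forces $-\lambda$ to be the only pole of $1/\phi$. It can therefore hold for at most one $\lambda$.

Choose another $\lambda$, and finitely many real points that witness independence for this system. The Gram determinant of the values at these points is real-analytic in $\theta$ and not identically zero.

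The open set of stabilizable systems is connected. Indeed, the ray $[A-\mu I,B]$, $\mu\ge0$, stays in it and enters the convex set $\{A+A^\top\prec0\}$. Hence the determinant vanishes only on a null set. ∎

## Appendix C. Proof of Theorem 3 (Lower bounds)

By Theorem 1, it suffices to bound $\sup_\theta\mathbb E_\theta\|y\|_T^2$ from below. We apply Lemma 5, with the function $K$ defined in (14). By (8) and Lemma 1(a), as real $s\to\infty$,

$$F^\Lambda\to0,\qquad sF^\Lambda\to N, \tag{10}$$

and these limits can be differentiated in $\theta$, as one sees by differentiating (8).

### A. The polynomial bound

Let $\theta=\theta_0$, and let $z\ne0$ satisfy $z^\top\Pi F\equiv0$. Fix $w\ne0$ in $\mathbb R^d$ and put $\Delta=wz^\top\Pi$, so that $\Delta F\equiv0$. Let $\partial_\Delta$ denote the derivative in the direction $\Delta$. We claim that $\partial_\Delta F\not\equiv0$.

Suppose otherwise. Differentiating the last two equations of (8) gives
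$$\begin{bmatrix}s+A^\top\\B^\top\end{bmatrix}\partial_\Delta F^\Lambda+\Delta^\top F^\Lambda=\begin{bmatrix}\partial_\Delta N\\0\end{bmatrix}.$$
Take boundary values on the imaginary axis and multiply on the left by the conjugate transpose $F^*$. Using $\Delta F=0$, $\bar s=-s$ and the first equation of (8), we get
$$C^\top\partial_\Delta F^\Lambda=-(F^X/\phi)^*\,\partial_\Delta N.$$
By Lemma 1, the entries on the left belong to $\mathbb H^2$, while those on the right are conjugates of $\mathbb H^2$ functions. These two spaces are orthogonal in $L^2(i\mathbb R)$, so $\partial_\Delta F^\Lambda=0$. Hence $\Delta^\top F^\Lambda$ is constant in $s$. By (10) it is zero, and then $\Delta^\top N=0$. This contradicts the invertibility of $N$ and proves the claim.

Take $t=T/2$, $\epsilon^2=t^{\kappa-1}$ and $\theta'=\theta_0+\epsilon\Delta$. As $T\to\infty$, we have $K\to\partial_\Delta F$ pointwise. So $|K(s_*)|\ge c_*>0$ for some fixed real $s_*>0$ and all large $T$.

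Suppose $\mathbb E_{\theta_0}\|y\|_T^2\le\delta't^\kappa$, for a small constant $\delta'$, since otherwise we are done. Because $2a^+=1-2\kappa$,
$$t^{2a^+}\mathbb E_{\theta_0}\|y\|_T^2\le\delta't^{1-\kappa}.$$
Also $\Delta\Pi^\top\tilde Y^\star=0$, so (13) gives $\epsilon^2\mathbb E_{\theta_0}\|\Delta\Pi^\top\tilde Y\|_T^2\lesssim\delta'$. Thus (15) holds if $\delta'$ is small. Lemma 5 yields a loss of order $\epsilon^2t=t^\kappa$ at $\theta_0$ or $\theta'$.

### B. The logarithmic bound

Take $[A,B]$ in the interior of $\mathcal S$ with $B\ne0$. Let $\theta(\lambda)=[A-\lambda I,B]$ for $\lambda\ge0$, and $\Delta=[-I,0]$. As $\epsilon\to0$, the function $K$ at $\theta(\lambda)$ tends to
$$K_\lambda=\partial_\lambda F+FC^{-1}F^X/\phi.$$
By (10) and Lemma 1(b), its lower block satisfies $sK_\lambda^U(s)\to-R^{-1}B^\top\partial_\lambda N$ as real $s\to\infty$.

The function $\lambda\mapsto B^\top N$ is real-analytic and never zero. As $\lambda\to\infty$, comparison with the zero control gives $P=O(1/\lambda)$, so $-D^\top=\lambda I+O(1)$. Cauchy's formula on $|s-\lambda|=\lambda/2$ and (3) then give $N=O(\lambda^{b-1})\to0$. So $B^\top N$ is not constant, and its derivative is nonzero at arbitrarily small values of $\lambda$.

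By continuity, there are $s_*,c_*>0$ and an interval $[\lambda_*,\lambda_*+2h]$, with its systems in $\mathcal S$, such that $|K(s_*)|\ge c_*$ for every pair of distinct points in the interval.

Suppose $\sup_\theta\mathbb E_\theta\|y\|_T^2\le\log T$, since otherwise we are done. Consider $n$ with $\sqrt T\le t_n\le T/2$, and set $\epsilon_n^2=\delta'/t_n$. By Lemma 1,
$$\mathbb E_\theta\|\tilde Y\|_{2t_n}^2\lesssim t_n+t_n^{2a^+}\log T\lesssim t_n.$$
Hence (15) holds for small $\delta'$ and large $T$. With $q_n(\lambda)=\mathbb E_{\theta(\lambda)}\|y\|_{I_n}^2$, Lemma 5 gives
$$q_n(\lambda)+q_n(\lambda+\epsilon_n)\ge\delta\delta',\qquad\lambda_*\le\lambda\le\lambda_*+h.$$
So the average of $q_n$ over $[\lambda_*,\lambda_*+2h]$ is at least $\delta\delta'/4$. The number of such $n$ is of order $\log T$, and summing over them completes the proof. ∎

## Appendix D. Proof of Theorem 4 (Analysis of Algorithm 1)

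Let $\mathcal E_t=|\hat\theta_t-\theta|\le2\rho$ and $w_t=|Y_t^\star|+|\xi_t|$. Let $r_t$ and $\gamma_t$ be as in Lemma 3.

**Step 1: an a priori bound.** If $a\ge0$, then on $I_n$,
$$\hat\xi_t-\xi_t=[\psi(\partial)r]_t-\int_{t-\tau_n}^t\check\psi(t-u)r_u\,du-\int_{t-\tau_n}^t\check\psi(t-u)C\,dW_u.$$
The first two terms have $L^2$ norm $\lesssim\|r\|_t$, because $\psi$ is bounded and $\check\psi\in L^1[0,1]$. The third is Gaussian, with expected total energy $\lesssim\sum_n2^n4^{-n}$. Thus $\|\hat\xi-\xi\|_{[1,t]}\lesssim\|r\|_t+O_*(1)$.

If $a<0$, then $\hat\xi-\xi=(\psi/\phi)(\partial)[(\theta-\hat\theta)Y]$, and $\psi/\phi$ is bounded. Thus $\|\hat\xi-\xi\|_t\lesssim\|\mathcal Ew\|_t+\rho\|\eta\|_t$.

Outside the probing windows,
$$\eta=(L_n-L)X+(M_n-M)\xi+M_n(\hat\xi-\xi).$$
On the windows the probe is added, and for $a<0$ the last two terms are replaced by $-M\xi$. The resulting additional energy in an active epoch is bounded by a constant times
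$$E_n=t_n^\kappa+\mathbf 1_{\{a<0\}}\|\xi\|_{[t_n,\,t_n+m\ell]}^2=O_*(t_n^\kappa).$$

These formulas also show that the closed loop is well posed. For $a\ge0$, it is solved in steps of length $\tau_n$. For $a<0$, substituting (9) gives in each epoch a causal affine equation for $\eta$ whose linear part has norm $O(\rho)$. This is a contraction for small $\rho$.

By Lemma 3 and (13),
$$\gamma_t+\|r\|_t^2\lesssim O_*(1)+\log(1+t+\|\tilde Y^\star\|_t)+\log(1+\|\eta\|_t).$$
Combine the preceding bounds, noting that $\|\eta\|_1=O_*(1)$ and $\|\tilde Y^\star\|_t=O_*(\sqrt t)$. For small $\rho$, the terms $\rho^2\|\eta\|_t^2$ and $\log(1+\|\eta\|_t)$ can be absorbed on the left. We obtain

$$\|\eta\|_t^2\lesssim\|\mathcal Ew\|_t^2+\sum_{n\text{ active},\ t_n\le t}E_n+O_*(\log2t). \tag{11}$$

In particular, $\|\eta\|_t$ and $\|Y\|_t$ are $O_*(\sqrt t)$, and therefore $\gamma_t+\|r\|_t^2=O_*(\log2t)$. Lemma 2(a) gives $\|w\|_t^2\lesssim t$ w.o.p. Hence $\|\eta\|_t^2\lesssim\rho^2t$ w.o.p.

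**Step 2: information from the optimal trajectory.** Let $\beta(s)=s/(1+s)^2$, and define
$$\Sigma_\theta=\frac1{2\pi}\int_{\mathbb R}|\beta(i\nu)|^2\,\Pi F(i\nu)F(i\nu)^*\Pi^\top d\nu.$$
This real matrix is Lipschitz in $\theta$ by Lemma 1(a). It is positive definite exactly when $\theta$ is self-exciting.

Since $\beta\phi$ is bounded, $z^\top V_tz\ge\|z^\top\tilde Y\|_t^2\gtrsim\|z^\top\beta(\partial)\Pi Y\|_t^2$. The mean of the time-averaged Gram matrix of $\beta(\partial)\Pi Y^\star$ increases to $\Sigma_\theta$, uniformly in $\theta$ by Dini's theorem. By Lemma 2(a) and polarization, that Gram matrix is w.o.p. within any fixed $\delta>0$ of $\Sigma_\theta$. Using (9), we conclude that w.o.p.

$$V_t/t\succeq c_1\Sigma_\theta-c_2\big(\delta+\|\eta\|_t^2/t\big)I, \tag{12}$$

where $c_1,c_2>0$ do not depend on $\rho$ or $\delta$.

**Step 3: information from the probes.** In this step, all quantities are restricted to the event that epoch $n$ is active. By (2), $\mathsf X=\theta\mathsf Y+\mathsf Z$, where $\mathsf Z$ has columns $C\int g_j\,dZ$. We have
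$$\|g_j\|_{J_j}^2\asymp t_n^{-\kappa},\qquad|\hat g_j(\nu)|\lesssim\sigma^{-1}(1+\ell|\nu-\omega|)^{-2}.$$
By Lemma 2(b), the Gaussian columns of $\mathsf Z$ have variance $\lesssim\sigma^{-2}\ell^{-1-2a^+}\asymp t_n^{\kappa-1}$. Thus $|\mathsf Z|^2=O_*(t_n^{\kappa-1})$.

Integration by parts, with $\ell\gtrsim\sqrt{t_n}$, gives
$$\Big|\int g_j\,dX-i\omega\int g_jX\,dt\Big|\lesssim\ell^{-1}\|g_j\|_{J_j}\|X\|_{t_{n+1}}=O_*(t_n^{-\kappa/2}).$$
Next, the probe contributes $\mathbf e_j+O(1/\ell)$ to $\int g_j(U-L_nX)\,dt$. If $a\ge0$, there is the further term $M_n\int g_j\hat\xi\,dt$. Here $\int g_j\xi\,dt=O_*(t_n^{-\kappa/2})$ by Lemma 2(b) and the boundedness of $\psi$. Replacing $\xi$ by $\hat\xi$ adds $O_*(t_n^{-\kappa/2}\sqrt{n+1})$, by Step 1. Altogether,
$$\begin{bmatrix}i\omega-A&-B\\-L_n&I\end{bmatrix}\mathsf Y=\begin{bmatrix}0\\I\end{bmatrix}+O_*\big(t_n^{-\kappa/2}\sqrt{n+1}\big).$$
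The matrix on the left is within $O(\rho)$ of its value at $\theta=\theta_n=\theta_0$. That value is invertible, since $D$ is stable, and the last block column of its inverse is $G_0=G_{\theta_0}(i\omega)$. So $|\mathsf Y-G_0|\lesssim\rho$ w.o.p.

**Step 4: the two sources cover all directions.** We claim that
$$z^\top\Sigma_{\theta_0}z+|z^\top\Pi G_0|^2>0\qquad\text{for all real }z\ne0.$$
Suppose both terms vanish, and work at $\theta_0$. Then $z^\top\Pi F\equiv0$. The columns of $G_0$ span the kernel of $[i\omega-A,-B]$, so $z^\top\Pi=p^\top[i\omega-A,-B]$ for a complex vector $p$. Multiplying the first equation of (8) by $p^\top$ gives
$$p^\top C=(s-i\omega)\,p^\top F^X(s)/\phi(s).$$
By Lemma 1(b), the right side tends to zero as $s\to i\omega$. Hence $p=0$ and $z=0$, as claimed.

Now use (12) with $\delta=\rho$, together with Steps 1 and 3. If $\rho_0$ is small enough, then w.o.p. an active epoch satisfies
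$$t_n^{-1}z^\top V_{t_{n+1}}z+|z^\top\Pi\mathsf Y|^2\gtrsim|z|^2\qquad\text{for all real }z.$$

**Step 5: the uniform bound.** In (7), compare $\theta_{n+1}$ with the feasible point $\theta$. If $b<0$, these have the same $B$. The triangle inequality and Step 4 give, w.o.p.,
$$|\theta_{n+1}-\theta|^2\lesssim\gamma_{t_{n+1}}/t_n+|\mathsf Z|^2.$$
On the exceptional event, the error is at most $2\rho$. After a passive epoch, projection onto a convex set gives $|\theta_{n+1}-\theta|^2\le(n+1)\gamma_{t_{n+1}}/t_n$.

In all cases, $\mathcal E_t^2=O_*(t^{\kappa-1})$. Since $\|w\|_{I_n}^2=O_*(t_n)$, Hölder's inequality and (11) yield $\|\eta\|_t^2=O_*(t^\kappa)$. Theorem 1 gives the first assertion.

**Step 6: the logarithmic bound.** Restrict $\theta$ to a compact set of self-exciting systems, on which constants may now depend. By Step 5 and (12) with small $\delta$, we have $\lambda_{\min}(V_t)\gtrsim t$ w.o.p. So epoch $n$ is passive w.o.p. It follows that finitely many epochs are active almost surely, and that the sum in (11) is $O_*(1)$.

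By (13), $\|\tilde Y\|_t=O_*(t^{1/2}+t^{a^++\kappa/2})=O_*(t^{1/2})$. The Burkholder–Davis–Gundy inequality gives $S_t=O_*(t^{1/2})$ for the process $S_t$ of Lemma 3. Since $\bar\vartheta_t-\vartheta=S_tV_t^{-1}$, we obtain $\mathcal E_t^2=O_*(t^{-1})$.

Each epoch therefore contributes $O_*(1)$ to $\|\mathcal Ew\|_t^2$. By (11), $\|\eta\|_t^2=O_*(\log2t)$, and Theorem 1 completes the proof. ∎

## Appendix E. Auxiliary Lemmas

### A. Bounds on transfer functions

**Lemma 1.** *Let $\chi(s)=(1+|\phi(s)|)/|1+s|$. Uniformly in $\Re s>0$ and $\theta\in\mathcal S$:*

*(a) The functions $\psi,F,F^\Lambda$ and their first derivatives in $\theta$ are $\lesssim\chi\lesssim1+|s|^{-a^-}$.*

*(b) $|\Pi F/\phi|\lesssim|s|^{-a^+}|1+s|^{a^+-1}$.*

*(c) $|\psi/\phi|+|F/\phi|+|\Pi G/\phi|\lesssim1+|s|^{-a^+}$.*

*The functions in (a) and (b), and products of one from each, vanish at infinity and have bounded $\mathbb H^2$ norms. Moreover, with $\tilde Y^\star=(\Pi F/\phi)(\partial)\dot W$, every policy satisfies*

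$$\|\tilde Y-\tilde Y^\star\|_t\lesssim t^{a^+}\|\eta\|_t,\qquad t\ge1. \tag{13}$$

*Proof.* For $s$ in a small fixed disk around $-\zeta$, Cauchy's estimates bound $\psi_\zeta(s)$. Elsewhere, $|s+\zeta|\gtrsim|1+s|$. Hence $|\psi|\lesssim\chi$, and by (4) the same holds for $F^v$ and its derivatives in $\theta$. Next,
$$F^X=(s-D)^{-1}\big(\phi C-BR^{-1}B^\top F^v\big),\qquad|(s-D)^{-1}|\lesssim|1+s|^{-1}.$$
This gives the bounds by $\chi$ in (a), as well as $|F^X/\phi|\lesssim(1+\chi/|\phi|)/|1+s|$.

By (3), $\chi\asymp|s|^{-a^-}$ and $\chi/|\phi|\asymp|s|^{-a^+}$ for $|s|\le1$. For $|s|\ge1$, we have $\chi\asymp|s|^{b^+-1}$ and $\chi/|\phi|\asymp|s|^{b^--1}\le1$. This proves (a), (b) and the first two bounds in (c).

For the last bound in (c), note that $1/\phi$ is bounded on $|s|\ge1$ if $b\ge0$. If $b<0$, then $|\Pi G|\lesssim|1+s|^{-1}$ and $b\ge-1$.

The $\mathbb H^2$ statements follow from $|a|<1/2$ and $b^+<1/2$. Finally, (13) follows from (1), (9) and (c). ∎

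### B. Gaussian estimates

**Lemma 2.** *(a) Let $h\in\mathbb H^2$ and $x=h(\partial)\dot W$. Then $\mathbb E|x_t|^2=\|\check h\|_t^2$, and $\|x\|_J^2=O_*(|J|)$ for deterministic intervals $J$. If $|h|\lesssim\chi$, then*
$$\|x\|_t=(\mathbb E\|x\|_t^2)^{1/2}+O_*(t^{a^-}).$$
*(b) Let $g$ be deterministic, compactly supported and of bounded variation, with $\hat g(\nu)=\int g(t)e^{i\nu t}dt$. For $h\in\mathbb H^2$ or $h=\phi I$,*
$$\mathbb E\Big|\int g\;h(\partial)\dot W\,dt\Big|^2\le\frac1{2\pi}\int|\hat g(\nu)|^2|h(i\nu)|^2d\nu.$$
*In particular, $Z$ has locally Hölder continuous paths.*

*Proof.* The first claims in (a) follow from the Itô isometry, Gaussian moment bounds and Minkowski's inequality. By (1), $\|x\|_t$ has Lipschitz constant $\lesssim t^{a^-}$ in the Cameron–Martin norm of $W$, so Gaussian concentration gives the last claim.

The variable in (b) is a Wiener integral over positive times. Extending its kernel to all times can only increase the variance, and Plancherel's theorem gives the bound. Taking $g$ to be an indicator yields $\mathbb E|Z_t-Z_u|^2\lesssim|t-u|^{1-2b^+}$ for $|t-u|\le1$. Kolmogorov's criterion then applies. ∎

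### C. Energy of the least-squares residuals

**Lemma 3.** *Let $S_t=\theta_0\Pi^\top-\vartheta+C\int_0^tdW\,\tilde Y^\top$, so that $\bar\vartheta_t-\vartheta=S_tV_t^{-1}$. Put $r_t=(\vartheta-\bar\vartheta_t)\tilde Y_t$ and $\gamma_t=|(\bar\vartheta_t-\vartheta)V_t^{1/2}|^2$. Under every policy,*
$$\gamma_t+\|r\|_t^2\lesssim\log\det V_t+O_*(1).$$

*Proof.* Apply Itô's formula to $\gamma_t=\operatorname{tr}(S_tV_t^{-1}S_t^\top)$. Since $d\log\det V_t=\tilde Y^\top V_t^{-1}\tilde Y\,dt$,
$$\gamma_t+\|r\|_t^2=\gamma_0+|C|^2\log\det V_t+\mu_t,\qquad\mu_t=-2\int_0^tr^\top C\,dW.$$
We have $\langle\mu\rangle_t\le4|C|^2\|r\|_t^2$. The exponential supermartingale inequality therefore gives
$$\mathbb P\Big(\sup_t\big(\mu_t-\tfrac12\|r\|_t^2\big)>x\Big)\le e^{-x/(4|C|^2)},$$
which proves the claim. ∎

### D. Exact recovery of the input matrix

**Lemma 4.** *If $b<0$, then under (5), almost surely*
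$$B\mathbf e_j=\lim_{k\to\infty}2k^2\int_0^1\sin(\nu_{jk}t)\,dX_t.$$

*Proof.* Write $\nu=\nu_{jk}$ and substitute (2). By orthogonality, the input contributes exactly $B\mathbf e_j$. Since $X$ is Hölder continuous, $\int_0^1\sin(\nu t)X_t\,dt$ decays like a power of $\nu$.

For $g=\sin(\nu t)\mathbf 1_{[0,1]}$, we have $|\hat g(\omega)|\lesssim(1+||\omega|-\nu|)^{-1}$. Splitting the integral in Lemma 2(b) at $|\omega|=\nu/2$ gives $\mathbb E|\int g\,dZ|^2\lesssim\nu^{-1}+\nu^{2b}$. Since $\nu_{jk}$ grows exponentially in $k$, the Borel–Cantelli lemma completes the proof. ∎

### E. Testing between two systems

Fix $\Delta$ with $\Delta=\Delta\Pi^\top\Pi$, so that $\Delta$ does not change $B$ if $b<0$. For $\theta$ and $\theta'=\theta+\epsilon\Delta$ in $\mathcal S$, define

$$K=\frac{F_{\theta'}-F_\theta}{\epsilon}-\frac{F_{\theta'}C^{-1}\Delta F_\theta}{\phi}. \tag{14}$$

Under each parameter, $y$ denotes the deviation of $Y$ from the optimal trajectory of that parameter.

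**Lemma 5.** *Given $\Delta$ and $s_*,c_*>0$, there are $\delta,t_*>0$ with the following property. Suppose that $t\ge t_*$, that $|K(s_*)|\ge c_*$, and that a policy satisfies*

$$t^{2a^+}\mathbb E_\theta\|y\|_{2t}^2\le\delta t,\qquad\epsilon^2\,\mathbb E_\theta\|\Delta\Pi^\top\tilde Y\|_{2t}^2\le\delta. \tag{15}$$

*Then $\mathbb E_\theta\|y\|_{[t,2t]}^2+\mathbb E_{\theta'}\|y\|_{[t,2t]}^2\ge\delta\epsilon^2t$.*

*Proof.* Under $\mathbb P_\theta$, the optimal trajectory equals the following function of the observed path:
$$\mathcal T_\theta=(F_\theta C^{-1}/\phi)(\partial)(\dot X-\theta Y).$$
Define $\mathcal T_{\theta'}$ in the same way. Under $\mathbb P_\theta$,

$$\mathcal T_{\theta'}-\mathcal T_\theta=\epsilon K(\partial)\dot W-\epsilon\,(F_{\theta'}C^{-1}\Delta/\phi)(\partial)\,y. \tag{16}$$

By Lemma 1, $K$ has bounded $\mathbb H^2$ norm. The Cauchy–Schwarz inequality gives
$$c_*\sqrt{2s_*}\le\|\check K\|_t+e^{-s_*t}\|\check K\|_{[0,\infty)},$$
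so $\|\check K\|_t^2\ge c>0$ for large $t$. Therefore $q=\|K(\partial)\dot W\|_{[t,2t]}^2$ has mean at least $ct$. As the squared norm of a centered Gaussian element, it satisfies $\mathbb Eq^2\le3(\mathbb Eq)^2$. The Paley–Zygmund inequality gives $\mathbb P_\theta(q\ge ct/2)\ge1/12$.

By (1), Lemma 1(c), (15) and Markov's inequality, the last term in (16) has squared norm at most $\epsilon^2ct/8$, except with probability $O(\delta)$. For small $\delta$, it follows that
$$\mathbb P_\theta\big(\|\mathcal T_{\theta'}-\mathcal T_\theta\|_{[t,2t]}^2\ge\epsilon^2ct/8\big)\ge1/15.$$
Let $\mathcal A$ and $\mathcal A'$ be the events that $Y$ has squared distance at least $\epsilon^2ct/32$ on $[t,2t]$ from $\mathcal T_\theta$ and $\mathcal T_{\theta'}$, respectively. By the triangle inequality, $\mathbb P_\theta(\mathcal A)+\mathbb P_\theta(\mathcal A')\ge1/15$.

A path that solves (2) for $\theta$ and $W$ also solves it for $\theta'$ and $W-\epsilon C^{-1}\Delta\Pi^\top\int_0^\cdot\tilde Y\,du$. Apply Girsanov's theorem up to the time at which $\|\tilde Y\|_u$ reaches $k$, use uniqueness of the closed loop, and let $k\to\infty$. The laws of the path on $[0,2t]$ then satisfy
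$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le\tfrac12\epsilon^2\,\mathbb E_\theta\|C^{-1}\Delta\Pi^\top\tilde Y\|_{2t}^2\lesssim\delta.$$
For small $\delta$, Pinsker's inequality bounds their total variation distance by $1/30$. Hence $\mathbb P_\theta(\mathcal A)+\mathbb P_{\theta'}(\mathcal A')\ge1/30$, and the two expected losses sum to at least $\epsilon^2ct/960$. Decreasing $\delta$ if necessary proves the lemma. ∎
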